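\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title[A short proof for the exact region of $\phi$, $\gamma$ and $\tau$]
{A short proof for the exact region of Spearman's footrule, Gini's gamma and Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The values that Spearman's footrule, Gini's gamma and Kendall's tau take on a common bivariate copula constrain one another. Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar proved that the attainable triples form a polyhedron with seven faces. We give a short, self-contained proof of their theorem. After a change of coordinates the polyhedron is described by three inequalities, and these are exactly the conditions under which the three parameters of a single construction can be chosen. The proof also shows that every point of the polyhedron is attained by a symmetric and radially symmetric shuffle of $M$.
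\end{abstract}

\maketitle

\section{Introduction}

A concordance measure summarizes the dependence between two continuous random variables by a number computed from their copula. When several such numbers are used together, one wants to know which combinations can occur. The set of these combinations is called the exact region determined by the measures. This paper concerns Spearman's footrule $\phi$, Gini's gamma $\gamma$ and Kendall's tau $\tau$.

Exact regions were first studied for pairs. The $(\phi,\gamma)$-region was found in \cite{KM}, and the $(\phi,\tau)$- and $(\gamma,\tau)$-regions in \cite{KS}. The bounds between $\phi$ and $\tau$ are the copula analogues of inequalities of Diaconis and Graham \cite{DG} for permutations. Spearman's rho was compared with $\tau$, $\phi$ and $\gamma$ in \cite{SPT}, \cite{AR} and \cite{ARS}, respectively.

Turning to triples, Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar \cite[Theorem~4.7]{KLMS} showed that the $(\phi,\gamma,\tau)$-region is a polyhedron. Theirs is the only earlier proof known to us. It takes the bounds from \cite{KM,KS}, derives formulas for ordinal sums, covers four faces by two separately computed families of shuffles of $M$ and their reflections, and fills in the rest with convex combinations. Shuffles and ordinal sums were later used in \cite{FKMORS} for the triple formed by Blomqvist's beta, $\phi$ and $\tau$. Every point of that region is attained there by a symmetric and radially symmetric shuffle.

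Our aim is a simpler proof of the theorem of \cite{KLMS}. We prove the bounds directly, and we reach all points of the polyhedron by one construction, without reference to its vertices, edges or faces. No previously known exact region is used.

We borrow two ideas, and prove what we need of both. The first is to separate the centred ranks into signs and magnitudes, as Ansari, Rockel and Steinma{\ss}l \cite[Lemma~3.1]{ARS} did for Spearman's rho and Gini's gamma. The second is the division of inversions into two types from \cite{DG}. What we add is the observation that Kendall's tau, although quadratic in the copula, is \emph{linear} in the signs once the magnitudes are fixed and the copula is radially symmetric. For a suitable coupling of the magnitudes, $\tau$ and $\gamma-\tau$ then become integrals over disjoint sets, so they can be prescribed separately. The resulting family of copulas extends one of the families in \cite{KLMS}, see Example~\ref{ex:old}.

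Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:signs} expresses the three measures through signs and magnitudes. The theorem is proved in Section~\ref{sec:region}, and a few remarks follow in Section~\ref{sec:concluding}.

\section{Preliminaries}\label{sec:prelim}

Write $\II=[0,1]$, and let $\lambda$ be the Lebesgue measure. A \emph{copula} is the joint distribution function $C\colon\II^2\to\II$ of a pair $(U,V)$ of random variables, each uniform on $\II$. We write $(U,V)\sim C$, and $\CC$ stands for the set of copulas. We call $C$ \emph{symmetric} if also $(V,U)\sim C$, and \emph{radially symmetric} if also $(1-U,1-V)\sim C$. It is a \emph{shuffle of $M$} if $V=f(U)$ almost surely for a bijection $f$ of $\II$ that is piecewise linear, with finitely many pieces and slopes $\pm1$ (see \cite[\S3.2.3]{Nels}).

Let $(U,V)\sim C$ and let $(U',V')$ be an independent copy. \emph{Spearman's footrule}, \emph{Gini's gamma} and \emph{Kendall's tau} of $C$ are (see \cite[\S5.1]{Nels})
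\begin{align*}
\phi(C)&=6\int_0^1C(u,u)\,du-2,\\
\gamma(C)&=4\int_0^1\big(C(u,u)+C(u,1-u)\big)\,du-2,\\
\tau(C)&=4\int_{\II^2}C\,dC-1=\EE\big[\sgn(U-U')\sgn(V-V')\big].
\end{align*}
By Fubini's theorem and $\EE U=\EE V=\frac12$,
\begin{align*}
\int_0^1C(u,u)\,du&=\EE\big[1-\max\{U,V\}\big]=\tfrac12-\tfrac12\EE|U-V|,\\
\int_0^1C(u,1-u)\,du&=\EE(1-U-V)^+=\tfrac12\EE|U+V-1|,
\end{align*}
where $x^+=\max\{x,0\}$. This gives the familiar expressions
\begin{equation}\label{eq:moments}
\phi(C)=1-3\,\EE|U-V|,\qquad \gamma(C)=2\,\EE|U+V-1|-2\,\EE|U-V|.
\end{equation}

\section{Concordance measures in terms of signs and magnitudes}\label{sec:signs}

For $(U,V)\sim C$ put
$$A=|2U-1|,\qquad B=|2V-1|,\qquad S=\sgn\big((2U-1)(2V-1)\big).$$
The magnitudes $A$ and $B$ are uniform on $\II$, and $S=\pm1$ almost surely. We will replace Spearman's footrule by the quantity
$$\mu(C)=2\,\EE\min\{A,B\},$$
which does not involve the sign. The next lemma justifies this. Its formula for $\gamma$ appears in \cite[Lemma~3.1]{ARS}.

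\begin{lemma}\label{lem:mu}
Every copula $C$ satisfies
$$\gamma(C)=2\,\EE\big[S\min\{A,B\}\big]\qquad\text{and}\qquad \phi(C)=\tfrac34\big(\mu(C)+\gamma(C)\big)-\tfrac12.$$
\end{lemma}

\begin{proof}
Almost surely,
\begin{align*}
2|U-V|&=|A-SB|=\max\{A,B\}-S\min\{A,B\},\\
2|U+V-1|&=|A+SB|=\max\{A,B\}+S\min\{A,B\}.
\end{align*}
Subtracting and using \eqref{eq:moments} gives the formula for $\gamma$. Since $\EE\max\{A,B\}=1-\frac12\mu(C)$, the first line then yields
\begin{equation}\label{eq:distance}
2\,\EE|U-V|=1-\tfrac12\big(\mu(C)+\gamma(C)\big),
\end{equation}
which by \eqref{eq:moments} is the formula for $\phi$.
\end{proof}

As in \cite{ARS}, one can also start from the magnitudes and the sign. Let $h\colon\II\to\II$ preserve $\lambda$, and let $\eta\colon\II\to\{-1,1\}$ be measurable. Take $A$ uniform on $\II$ and an independent $\eps$ uniform on $\{-1,1\}$, and define $U$ and $V$ by
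\begin{equation}\label{eq:construction}
2U-1=\eps A,\qquad 2V-1=\eps\,\eta(A)\,h(A).
\end{equation}
Each of $\eps$ and $\eps\eta(A)$ is a fair sign independent of $A$, so $U$ and $V$ are uniform on $\II$. We denote their copula by $C_{h,\eta}$.

\begin{proposition}\label{prop:linear}
For $a\in\II$ let
$$m(a)=\min\{a,h(a)\},\qquad k(a)=\lambda\big(\{t\in\II\mid t<a,\ h(t)<h(a)\}\big).$$
Then
$$\mu(C_{h,\eta})=2\int_\II m\,d\lambda,\qquad
\gamma(C_{h,\eta})=2\int_\II \eta\,m\,d\lambda,\qquad
\tau(C_{h,\eta})=2\int_\II \eta\,k\,d\lambda.$$
\end{proposition}

\begin{proof}
Here $B=h(A)$ and $S=\eta(A)$ almost surely, so the first two formulas follow from the definition of $\mu$ and Lemma~\ref{lem:mu}. For the third, let primes denote an independent copy. Almost surely $A\ne A'$ and $B\ne B'$. The sign of a difference is decided by the term of larger magnitude, hence
$$\sgn(U-U')\sgn(V-V')=\begin{cases}
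\eta(A); & A>A',\ B>B',\\
\eta(A'); & A<A',\ B<B',\\
-\eps\eps'\eta(A'); & A>A',\ B<B',\\
-\eps\eps'\eta(A); & A<A',\ B>B'.
\end{cases}$$
The last two cases contribute nothing to the expectation, because $\eps\eps'$ has mean zero and is independent of $(A,A')$. Each of the first two contributes $\EE[\eta(A)k(A)]$.
\end{proof}

\section{The exact region}\label{sec:region}

We begin with the constraints.

\begin{lemma}\label{lem:bounds}
For every copula $C$, the numbers $\mu=\mu(C)$, $\gamma=\gamma(C)$ and $\tau=\tau(C)$ satisfy
\begin{equation}\label{eq:three}
\mu\ge\tfrac12,\qquad |\gamma-\tau|\le1-\mu,\qquad |\tau|+|\gamma-\tau|\le\mu.
\end{equation}
\end{lemma}

\begin{proof}
Since $A$ and $B$ are uniform,
$$\mu=2\int_0^1\PP(A>t,\,B>t)\,dt\ge2\int_0^{1/2}(1-2t)\,dt=\tfrac12.$$

Let $(U,V)\sim C$, let $(U',V')$ be an independent copy, and let $d$ be the probability that exactly one of the events $\{U'<U\}$ and $\{V'<V\}$ occurs. Then $\tau=1-2d$. Given $(U,V)$, the two events have probabilities $U$ and $V$, so
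$$d\ge\EE|U-V|.$$
For a bound in the other direction we split the event $\{U<U',\,V'<V\}$ according to whether $U'\le V$ or $U'>V$, following \cite{DG}:
\begin{align*}
\tfrac12d=\PP(U<U',\,V'<V)&\le\PP(U<U'\le V)+\PP(V'<V<U')\\
&=\EE(V-U)^++\EE(U'-V')^+=\EE|U-V|.
\end{align*}
Here we used that $U'$ is uniform and independent of $(U,V)$, and that $V$ is uniform and independent of $(U',V')$. By \eqref{eq:distance}, the two bounds on $d$ say that
$$2\tau-\gamma\le\mu\qquad\text{and}\qquad\gamma-\tau\le1-\mu.$$
Replacing $V$ by $1-V$ preserves $\mu$ and changes the signs of $\gamma$ and $\tau$. Therefore $|2\tau-\gamma|\le\mu$ and $|\gamma-\tau|\le1-\mu$. Finally, $|\gamma|\le\mu$ by Lemma~\ref{lem:mu}, and the last inequality in \eqref{eq:three} follows from the identity
\begin{equation}\label{eq:max}
|\tau|+|\gamma-\tau|=\max\{|\gamma|,\,|2\tau-\gamma|\},
\end{equation}
which holds for all real $\gamma$ and $\tau$.
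\end{proof}

The converse holds too. The three inequalities in \eqref{eq:three} allow us, in turn, to choose three parameters $s$, $r$ and $\theta$.

\begin{lemma}\label{lem:attain}
If real numbers $\mu,\gamma,\tau$ satisfy \eqref{eq:three}, then there is a symmetric and radially symmetric shuffle $C$ of $M$ with $(\mu(C),\gamma(C),\tau(C))=(\mu,\gamma,\tau)$.
\end{lemma}

\begin{proof}
By the first two inequalities in \eqref{eq:three}, the numbers
$$s=\sqrt{2(1-\mu)},\qquad r=\sqrt{\tfrac12\big(1-\mu-|\gamma-\tau|\big)}$$
are well defined and satisfy $0\le2r\le s\le1$. Let $J=(r,s-r)$, and let $h$ be the measure preserving involution
\begin{equation}\label{eq:h}
h(a)=\begin{cases}
a+s-r; & 0<a<r,\\
s-a; & a\in J,\\
a-s+r; & s-r<a<s,\\
a; & \text{otherwise}.
\end{cases}
\end{equation}
For $a$ in $(0,r)$, $J$, $(s-r,s)$ and $(s,1)$, the set $\{t<a\mid h(t)<h(a)\}$ equals $(0,a)$, $\emptyset$, $(s-r,a)$ and $(0,a)$, respectively, up to finitely many points. So, in the notation of Proposition~\ref{prop:linear}, we have $k=0$ on $J$ and $k=m$ almost everywhere outside $J$. Consequently, for any $\eta$ the copula $C=C_{h,\eta}$ satisfies
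\begin{equation}\label{eq:split}
\gamma(C)-\tau(C)=2\int_J\eta\,m\,d\lambda,\qquad \tau(C)=2\int_{\II\setminus J}\eta\,m\,d\lambda.
\end{equation}
Moreover,
\begin{align}
2\int_Jm\,d\lambda&=4\int_r^{s/2}a\,da=\tfrac12s^2-2r^2=|\gamma-\tau|,\label{eq:in}\\
2\int_{\II\setminus J}m\,d\lambda&=4\int_0^ra\,da+2\int_s^1a\,da=2r^2+1-s^2=\mu-|\gamma-\tau|.\label{eq:out}
\end{align}
Adding these equations gives $\mu(C)=\mu$.

It remains to choose $\eta$. On $J$, which is empty when $\gamma=\tau$, put $\eta=\sgn(\gamma-\tau)$. Then $\gamma(C)-\tau(C)=\gamma-\tau$ by \eqref{eq:split} and \eqref{eq:in}. Outside $J$ put $\eta=1$ where $m\le\theta$ and $\eta=-1$ where $m>\theta$, with $\theta\in\II$. The level sets of $m$ are finite, so by \eqref{eq:split} and \eqref{eq:out} the value $\tau(C)$ moves continuously from $-(\mu-|\gamma-\tau|)$ to $\mu-|\gamma-\tau|$ as $\theta$ goes from $0$ to $1$. By the third inequality in \eqref{eq:three}, some $\theta$ gives $\tau(C)=\tau$, and then also $\gamma(C)=\gamma$.

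By \eqref{eq:construction} we have $2V-1=g(2U-1)$, where $g(x)=\sgn(x)\,\eta(|x|)\,h(|x|)$. The function $g$ is odd and piecewise linear, with finitely many pieces and slopes $\pm1$. It is an involution of $[-1,1]$, because $h$ is an involution fixing $0$ and $\eta\circ h=\eta$. Hence $C$ is a radially symmetric and symmetric shuffle of $M$.
\end{proof}

Let $\Omega$ be the polyhedron of \cite{KLMS}, that is, the set of all $(\phi,\gamma,\tau)\in\RR^3$ satisfying the seven inequalities on the left below. The substitution $\phi=\frac34(\mu+\gamma)-\frac12$ turns them into those on the right.
\begin{equation}\label{eq:Omega}
\begin{aligned}
-8\phi+6\gamma&\le1 &\qquad&\Longleftrightarrow\qquad & \mu&\ge\tfrac12,\\[4pt]
4\phi-3\tau&\le1 &&\Longleftrightarrow & \gamma-\tau&\le1-\mu,\\
4\phi-6\gamma+3\tau&\le1 &&\Longleftrightarrow & \tau-\gamma&\le1-\mu,\\[4pt]
-2\phi+3\gamma&\le1 &&\Longleftrightarrow & \gamma&\le\mu,\\
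-2\phi&\le1 &&\Longleftrightarrow & -\gamma&\le\mu,\\
-2\phi+3\tau&\le1 &&\Longleftrightarrow & 2\tau-\gamma&\le\mu,\\
-2\phi+3\gamma-3\tau&\le1 &&\Longleftrightarrow & \gamma-2\tau&\le\mu.
\end{aligned}
\end{equation}

The main theorem now follows. Its first assertion is \cite[Theorem~4.7]{KLMS}.

\begin{theorem}\label{thm:main}
We have
$$\big\{(\phi(C),\gamma(C),\tau(C))\mid C\in\CC\big\}=\Omega.$$
Moreover, every point of $\Omega$ is attained by a symmetric and radially symmetric shuffle of $M$.
\end{theorem}

\begin{proof}
By \eqref{eq:max}, the right column of \eqref{eq:Omega} is equivalent to \eqref{eq:three}. By Lemmas~\ref{lem:bounds} and~\ref{lem:attain}, its solutions are exactly the triples $(\mu(C),\gamma(C),\tau(C))$ with $C\in\CC$, and each of them comes from a shuffle of the stated kind. The affine bijection $(\mu,\gamma,\tau)\mapsto\big(\frac34(\mu+\gamma)-\frac12,\gamma,\tau\big)$ maps the set of solutions onto $\Omega$. By Lemma~\ref{lem:mu} it sends $(\mu(C),\gamma(C),\tau(C))$ to $(\phi(C),\gamma(C),\tau(C))$.
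\end{proof}

The following examples relate the construction to the description in \cite{KLMS}. In both, $h$ is given by \eqref{eq:h}.

\begin{example}
The six vertices of $\Omega$ listed in \cite{KLMS} arise from constant signs. The values of $(\phi,\gamma,\tau)$ are as follows.
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
(s,r) & \eta\equiv1 & \eta\equiv-1\\ \hline
(0,0) & (1,1,1) & (-\frac12,-1,-1)\\
(1,0) & (\frac14,\frac12,0) & (-\frac12,-\frac12,0)\\
(1,\frac12) & (\frac14,\frac12,\frac12) & (-\frac12,-\frac12,-\frac12)
\end{array}$$
\end{example}

\begin{example}\label{ex:old}
Take $s=1$ and $r=2b$ with $b\in[0,\frac14]$. Let $\eta=-1$ on $J$ and $\eta=1$ elsewhere. Then $C_{h,\eta}$ is the six-piece shuffle $C_b$ from the proof of \cite[Lemma~4.3]{KLMS}. Equations \eqref{eq:split}--\eqref{eq:out} give $\mu=\frac12$, $\tau=8b^2$ and $\gamma-\tau=8b^2-\frac12$. Thus $(\phi,\gamma,\tau)=(12b^2-\frac12,\,16b^2-\frac12,\,8b^2)$, as computed there by piecewise integration.
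\end{example}

\section{Concluding remarks}\label{sec:concluding}

Theorem~\ref{thm:main} shows that the region does not shrink if the copula is required to be symmetric, radially symmetric and a shuffle of $M$. In particular, no attainable values of the three measures rule out that each variable is a function of the other.

The inequalities \eqref{eq:three} also give a simple picture of $\Omega$. Fix $\mu\in[\frac12,1]$ and use the coordinates $\tau$ and $q=\gamma-\tau$. The corresponding section is the square $|\tau|+|q|\le\mu$ cut by the strip $|q|\le1-\mu$, and its area is $2(1-\mu)(3\mu-1)$. The change of coordinates from $(\mu,q,\tau)$ to $(\phi,\gamma,\tau)$ has Jacobian $\frac34$, so
$$\mathrm{vol}(\Omega)=\tfrac34\int_{1/2}^12(1-\mu)(3\mu-1)\,d\mu=\tfrac3{16},$$
in agreement with \cite{KLMS}.

\end{document}
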